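# The Minimal Safe Recovery Frequency of Large Replicated Systems under Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rarely a large replicated system can recover its nodes while staying safe against an adaptive attacker who may hide and may trigger false alerts. The system has $N$ identical nodes that emit conditionally independent alerts from a finite set, with known distributions. The attacker has finitely many actions and can make a compromised node look healthy. An intrusion attempt succeeds with a probability below the tolerated fraction of nodes, which is at most one half. We require failure probability at most $e^{-\lambda}$ per step against every attacker, where $\ln N\ll\lambda\ll N$. We prove that the optimal mean time between recoveries of a node in peacetime is $\Theta(1)$, $\Theta(\ln(N/\lambda))$, or $\Theta(N/\lambda)$, and that linear conditions on the detector decide which. When parallel recoveries are unrestricted, we find the exact constants in the last two cases: a Kelly growth rate and a $\chi^2$-distance. In these cases we also determine how many recoveries an attacker can force with $o(N)$ actions per step, with the exact constant outside one crossover range. Explicit two-level controllers attain the bounds. Controllers that judge each node by its own alerts need period $\Theta(1)$ for every detector in the model.

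## I. Introduction

A replicated service stays correct as long as at most $f$ of its $N$ nodes are compromised. Since intrusions accumulate, nodes must be recovered from time to time. The established method is *periodic recovery*, with a period short enough for the fastest attacker [1], [2]. This method is safe, but it pays for an all-out attack even when no attack takes place.

Hammar and Stadler [3] propose to lower this cost through feedback. In their architecture, TOLERANCE, each node is recovered when its own intrusion alerts make a compromise sufficiently likely. They prove that threshold strategies are optimal for a single node under random attacks.

Their work raises three questions. (*i*) TOLERANCE retains a forced recovery every $\Delta_{\mathrm R}$ steps, where $\Delta_{\mathrm R}$ is a free parameter. How long can this period be if safety must hold against every attacker? (*ii*) Its cost depends on the detector, whose quality is measured by a Kullback–Leibler divergence. Which property of the detector decides the cost? (*iii*) False alerts can provoke excess recoveries, an attack that [3] leaves for future work. How much of this excess is unavoidable?

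In this paper, we answer these questions as $N\to\infty$, for identical nodes with a known finite alert model. The answers depend on whether the attacker can cancel the statistical trace of a break-in. If it can do so from outside, feedback gains at most a constant factor. If it can do so only with the help of compromised nodes, a hidden takeover grows exponentially, and feedback gains a logarithmic factor. If it cannot do so at all, the system can count intrusions without locating them, and feedback gains a factor of up to nearly $N$.

We make three contributions, all in the model of §III.

1. We classify all detectors into these three classes and find the minimal recovery frequency of each (Thm. 1).
2. We give explicit two-level controllers that attain the minimum asymptotically (Algs. 1–3), including under attacks that aim to provoke recoveries.
3. We prove that local recovery decisions gain at most a constant factor over periodic recovery (Thm. 2).

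## II. The Intrusion Recovery Use Case

As in [3], each node runs a service replica and has a privileged domain that the attacker cannot enter. This domain hosts an Intrusion Detection System (IDS) and can restore the replica to a healthy state.

The attacker cannot alter the controllers, but it can influence what the IDS sees. It may probe healthy nodes, break into them slowly or quickly, and change the behavior of compromised replicas. In particular, a Byzantine replica may behave exactly like a healthy one. This option is absent from the control model of [3], where a compromised node keeps emitting abnormal alerts.

The operator has two requirements. The system must be safe against *all* attackers. Subject to that, it should recover nodes rarely while the attacker is absent or moderately active.

## III. Formalizing Safe Recovery as a Constrained Control Problem

**Notation.** For a measure $Z$ and a function $\psi$ we write $Z\psi=\sum_o Z(o)\psi(o)$. The indicator of a statement is $[\![\cdot]\!]$, and $x^+=\max(x,0)$. We write $a\sim b$ if $a/b\to1$.

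### A. The Detector

Alerts take values in a finite set $\mathcal O$. The *baseline* $P$ is a distribution on $\mathcal O$ with full support. The attacker has a finite set $\mathcal A_{\mathrm H}$ of actions on healthy nodes and a disjoint finite set $\mathcal A_{\mathrm C}$ of actions on compromised nodes. An action $a$ is described by

- $Z_a(o)$, the probability that the alert is $o$;
- $G_a(o)\le Z_a(o)$, the probability that the alert is $o$ and the node is compromised afterwards.

For $a\in\mathcal A_{\mathrm H}$, the break-in probability is $p_a=\sum_oG_a(o)$. For $a\in\mathcal A_{\mathrm C}$, we have $G_a=Z_a$ and set $p_a=0$. Both sets contain an *idle* action with $Z_a=P$ and $p_a=0$. We call this collection of data the *detector*. Let $\bar p=\max_a p_a$, and let $\bar a$ attain the maximum.

### B. The Control Problem

All nodes start healthy. Step $t=1,2,\dots$ has three parts.

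1. The attacker, who knows the entire past, selects an action for each node.
2. The outcomes are drawn independently across nodes. The system *fails at $t$* if more than $f$ nodes are now compromised.
3. The controller sees all alerts and recovers any set of nodes. It may randomize.

A controller $\pi$ is *$\lambda$-safe* if, for every attacker and every $t$, the probability of failure at $t$ is at most $e^{-\lambda}$. The *effort* of an attacker is its expected number of non-idle actions per step. The *recovery frequency* is the expected number of recoveries per node and step. Both are upper limits of time averages. *Peacetime* means that the attacker always idles.

**Problem 1 (Minimal Safe Recovery Frequency).** Let $F_m(\pi)$ be the supremum of the recovery frequency over attackers with effort at most $m$. Find
$$F^\star=\inf\{F_m(\pi):\pi\text{ is }\lambda\text{-safe}\}.$$

The controller may depend on $m$, but safety is required against attackers of any effort. Throughout, the detector is fixed, $N\to\infty$, and
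$$f/N\to\varphi,\qquad 0<\bar p<\varphi\le\tfrac12,\qquad \ln N=o(\lambda),\qquad \lambda=o(N),\qquad m=o(N).\tag{A}$$
We define
$$\theta=\frac{\varphi-\bar p}{1-\bar p}\in(0,\tfrac12).$$
This is the compromised fraction from which one step of all-out attack reaches $\varphi$. (Remark: as in [3, Prob. 1], we do not limit parallel recoveries here. Cor. 2 adds a limit.)

## IV. The Minimal Recovery Frequency

An *action mix* is a vector $y=(y_a)\ge0$. Let $|y|_{\mathrm H}$, $|y|_{\mathrm C}$, and $|y|$ be its sums over $\mathcal A_{\mathrm H}$, over $\mathcal A_{\mathrm C}$, and over both. Its *trace*, *break-in rate*, and *gain* are
$$v(y)=\sum_a y_a(Z_a-P),\qquad r(y)=\sum_a y_ap_a,\qquad g_y(o)=\frac{\sum_a y_aG_a(o)}{P(o)}.$$
With $\|v\|^2=\sum_o v(o)^2/P(o)$, we define three constants of the detector:
$$
\begin{aligned}
\gamma&=\sup\{P\ln g_y:\ v(y)=0,\ |y|_{\mathrm C}=1\},\\
I&=\min\{\|v(y)\|^2:\ r(y)=1\},\\
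\rho&=\sup\{r(y):\ v(y)=v(z)\text{ for a mix }z\text{ with }|z|=1\}.
\end{aligned}
$$
Here $\gamma$ is the largest growth rate of an attack that leaves no trace, $I$ measures the faintest trace of a break-in, and $\rho$ is the number of break-ins that one action can imitate.

**Theorem 1.** *Assume (A). Exactly one of the following cases holds.*

*(a) $\gamma=\infty$. Then $F^\star=\Theta(1)$.*

*(b) $0<\gamma<\infty$. Then*
$$F^\star\sim\frac{(1-\theta)\,\gamma}{\ln\dfrac{N}{m+\sqrt{\lambda N}}}.$$

*(c) $\gamma=0$. Then $I>0$, $0<\rho<\infty$, and $F^\star=\Theta((\lambda+m)/N)$. Moreover,*
$$F^\star\sim\frac{3\lambda}{4\theta^2IN}\ \text{ if }m=o(\lambda),\qquad\qquad F^\star\sim\frac{\rho\,m}{\theta N}\ \text{ if }\lambda=o(m).$$

*Proof.* See Appendices C–F. ∎

The lower bounds for $m=0$ are proved for peacetime. Theorem 1 thus says that the longest safe mean recovery period in peacetime is constant, logarithmic, or linear in $N/\lambda$. In case (c), the whole system needs only $\Theta(\lambda)$ recoveries per step.

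We call a controller *local* if its decisions for each node depend only on the alerts of that node and on random coins, which may be shared. Periodic recovery and the node controllers of TOLERANCE are local.

**Theorem 2.** *Assume (A). For every detector there is $c>0$ such that, for large $N$, every $\lambda$-safe local controller has peacetime recovery frequency at least $c$.*

*Proof.* See Appendix C. ∎

The constants have closed forms under the monotone (TP-2) alert model of [3]. Let $\mathcal O$ be ordered, and let $Q\ne P$ be a distribution with $Q/P$ nondecreasing. Suppose that the intrusion action $\bar a$ has alert law $Q$ when it succeeds and $P$ when it fails. We say that an action *only adds alerts* if $p_a=0$ and $Z_a$ stochastically dominates $P$.

**Corollary 1.** *In this model, assume that all other actions on healthy nodes only add alerts.*

*(i) If all actions on compromised nodes only add alerts, then $\gamma=0$ and $I=\chi^2(Q\|P)=\|Q-P\|^2$.*

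*(ii) If a compromised node can choose its alert freely, then $\gamma=\ln\frac{\ell}{\ell-1}$, where $\ell=\max_oQ(o)/P(o)$.*

**Corollary 2.** *Assume (A), and fix an integer $n\ge1$ with $1-(1-\bar p)^n<\varphi$. If at most $\lceil N/n\rceil$ nodes can be recovered per step, the upper bounds of Thm. 1 hold with $\bar p$ replaced by $1-(1-\bar p)^n$ in the definition of $\theta$. In particular, the order of $F^\star$ is unchanged.*

*Proof.* See Appendix G for both corollaries. ∎

## V. Computing Asymptotically Optimal Control Strategies

The controllers are built from dual solutions of the programs that define $\gamma$, $I$, and $\rho$. These programs are convex and do not depend on $N$. We call $\psi:\mathcal O\to\mathbb R$ a *score* if $P\psi=0$ and $Z_a\psi\ge p_a$ for all $a$.

**Lemma 1.** *(i) $\gamma\ge0$, with equality iff $I>0$. Also, $\gamma=\infty$ iff some mix has $|y|_{\mathrm C}=0$, $v(y)=0$, and $r(y)>0$.*

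*(ii) If $0<\gamma<\infty$, then $\gamma$ is attained by a mix $y$ with $r(y)>0$ and $g:=g_y>0$. There is $\psi$ with $P\psi=0$ and*
$$G_a(1/g)\le[\![a\in\mathcal A_{\mathrm C}]\!]+Z_a\psi\quad\text{for all }a.\tag{1}$$

*(iii) If $\gamma=0$, there is a score with $P\psi^2=1/I$. Further, $\rho\in(0,\infty)$ is attained, and there is a score with $\max_aZ_a\psi=\rho$.*

*Proof.* See Appendix A. ∎

Each controller has a small accuracy parameter $\eta>0$ and works in *epochs*. A *reset* recovers all monitored nodes and starts a new epoch. The alert of node $i$ in step $t$ is $O_{i,t}$.

> **Algorithm 1** (case (b)). Take $g,\psi$ from Lemma 1(ii), and set
> $$L=\ln\frac N{m+\sqrt{\lambda N}},\qquad T=\Big\lfloor\frac{(1-2\eta)L}\gamma\Big\rfloor,\qquad\sigma=L^2Ne^{-L}.$$
> Monitor a fixed set of $\lceil(1-\theta+2\eta)N\rceil$ nodes and ignore the rest. Each monitored node has a weight $D_i$, which is set to $1$ initially and at every recovery.
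>
> *Local level.* Report $D_i\psi(O_{i,t})$. Then set $D_i\leftarrow\min\{1,D_i/g(O_{i,t})\}$. Recover if $D_i<e^{-(1-\eta)L}$.
>
> *Global level.* Reset if the sum $Y_t$ of this step's reports exceeds $\sigma$, or if the epoch has lasted $T$ steps.

> **Algorithm 2** (case (c), small $m$). Take a score with $P\psi^2=1/I$, monitor all nodes, and set
> $$T=\Big\lfloor\frac{2(\theta-4\eta)^2IN}{3(1+\eta)^3\lambda}\Big\rfloor,\qquad q=1-\frac1T,\qquad\bar U=(1+\eta)\frac{3NT}{4I}.$$
>
> *Local level.* Each node runs an independent clock, started from its stationary law and unaffected by resets. Its value before step $s$ is $u_{i,s}\in\{0,\dots,T\}$. A positive clock is decremented. If the clock is $0$, then with probability $1/T$ the node is recovered and the clock is set to $T$.
>
> *Global level.* Define
> $$w^t_{i,s}=q^{(t-s+1-u_{i,s})^+}.\tag{2}$$
> In step $t$, compute $Y=\sum w^t_{i,s}\psi(O_{i,s})$ and $U=\sum (w^t_{i,s})^2\psi(O_{i,s})^2$ over all nodes $i$ and all steps $s$ of the epoch. Reset if $Y>\eta N$, if $U>\bar U$, or if the epoch has lasted $N^2$ steps.

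> **Algorithm 3** (case (c), large $m$). Take a score with $\max_aZ_a\psi=\rho$ and monitor all nodes. Reset if the sum of $\psi(O_{i,s})$ over all nodes and steps of the epoch exceeds $(\theta-2\eta)N$, or if the epoch has lasted $T=\lfloor c_0N/\lambda\rfloor$ steps. Here $c_0>0$ is a small constant that depends on $\eta$ and $\psi$.

In Alg. 1, the weight $D_i$ discounts the growth that a traceless attack could have achieved on the observed alerts. In Alg. 2, $w^t_{i,s}$ is the probability that the clock lets a break-in at step $s$ survive step $t$. The clock waits $T$ steps and then a geometric time with mean $T$, which produces the factor $3/4$ in Thm. 1(c).

## VI. Discussion of the Results

Our findings answer the questions of §I as follows.

(*i*) Peacetime recoveries cannot be eliminated, but in cases (b) and (c) they can be made rare. This requires that the global level take part in *recovery* decisions (Thm. 2). In TOLERANCE, that level only manages replication.

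(*ii*) The relevant measures of a detector are $\gamma$ and $I$. By Cor. 1, preventing a compromised replica from suppressing its benign alerts raises the recovery period from logarithmic to linear. Under the assumptions of Cor. 1(ii), no fixed improvement of $Q$ has that effect.

(*iii*) In case (c) with $\lambda\ll m$, the optimal price of an attacker action, false alerts included, is $\rho/\theta$ recoveries. In case (b) the price can be much higher. For example, if $\lambda=N^{o(1)}$, an effort of $N^{3/4}$ asymptotically doubles $F^\star$, which adds $\Theta(N/\ln N)$ recoveries per step.

The results have limits. They are asymptotic and give no useful bound for small clusters. They assume identical nodes, a known detector, and break-ins that complete within one step. We hold $N$ fixed and do not model crashes or software updates. Finally, we determine only the order of $F^\star$ in case (a), and in case (c) when $m=\Theta(\lambda)$.

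## VII. Related Work

### A. Intrusion-Tolerant Systems

Proactive recovery goes back to Ostrovsky and Yung [1] and to Castro and Liskov [2]. Sousa et al. [4] combine it with reactive recovery. The closest work to ours is [3] and its game-theoretic sequel [5], [6], which establishes equilibria and threshold best responses with recovery posed as a single-node game. Hammar and Li [7] treat coupled replicas by multiagent rollout and prove approximate improvement over a base policy. These papers optimize an expected cost. To our knowledge, the minimum recovery frequency over all controllers that are safe against all attackers has not been determined before.

FlipIt [8] studies reset timing against a stealthy attacker without alerts. Delayed exponential schedules, like our clock, appear there for a different objective.

### B. Covert Attacks and Sequential Detection

The role of $\chi^2$ in case (c) parallels the square-root law of covert communication [9], [10]. Related laws have been studied for change detection [11] and for Markov decision processes [12]. Case (b) is a stochastic relative of zero-dynamics attacks on linear systems [13]. Zou et al. [14] detect events that affect many nodes of a network. Our problem differs in that the defender also erases the attacker's progress, and its adaptive erasure schedule is the object being optimized.

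Several of our tools are classical. The program for $\gamma$ is a log-optimal investment problem in the sense of Kelly [15], and (1) dualizes its optimality condition [16]. The recursion for $-\ln D_i$ has the form of Page's CUSUM [17]. Steering a belief by state-dependent randomization follows Aumann and Maschler [18]. The analysis of Alg. 2 uses a self-normalized exponential supermartingale [19].

## VIII. Conclusion and Future Work

This paper determines, under (A), how rarely a system of identical nodes with a known finite detector can be recovered without losing safety against an adaptive Byzantine attacker. There are exactly three regimes. Two-level controllers attain the optimum in the two regimes where feedback changes the order of the cost. Natural next steps are multi-stage intrusions, heterogeneous nodes, unknown baselines, and bounds for small $N$.

## Appendix A: Proof of Lemma 1

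Linear images of polyhedra are closed, so the minimum that defines $I$ is attained. Let $\mathcal Y$ be the feasible set in the definition of $\gamma$. On $\mathcal Y$ we have $Pg_y=1+r(y)$. The idle action of $\mathcal A_{\mathrm C}$ lies in $\mathcal Y$ and has gain $1$, so $\gamma\ge0$.

(i) If $I>0$, then $r=0$ on $\mathcal Y$, and Jensen's inequality gives $\gamma=0$. If $I=0$, take a minimizer, add weight on the idle action of $\mathcal A_{\mathrm C}$, and rescale. This gives $y\in\mathcal Y$ with $r(y)>0$. The gains $1-x+xg_y$ are feasible for $x\in[0,1]$, and $P\ln(1-x+xg_y)$ has derivative $r(y)$ at $x=0$. Hence $\gamma>0$.

If $r$ is bounded on $\mathcal Y$, the set of feasible gains is compact and $\gamma<\infty$. Otherwise $\mathcal Y$ has a recession direction $y$ with $r(y)>0$, which satisfies $|y|_{\mathrm C}=0$ and $v(y)=0$. For any such $y$, the gains $1+xg_y$ are feasible for all $x>0$, so $\gamma=\infty$.

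(ii) By compactness, an optimal gain $g$ exists. It is positive because $P$ has full support, and $r(y)>0$ by Jensen's inequality. The first-order condition is $P(g_{y'}/g)\le1$ for all $y'\in\mathcal Y$, with equality at $y$. Thus the linear program $\max_{y'\in\mathcal Y}\sum_ay'_aG_a(1/g)$ has value $1$. Its dual gives $\psi$ with $G_a(1/g)\le[\![a\in\mathcal A_{\mathrm C}]\!]+(Z_a-P)\psi$. Subtracting $P\psi$ from $\psi$ gives (1).

(iii) Let $y$ attain $I$, and put $\psi=v(y)/(IP)$. Then $P\psi=0$ and $P\psi^2=1/I$. Adding weight $x\ge0$ on action $a$ and dividing by $1+xp_a$ keeps $y$ feasible. The derivative of the objective at $x=0$ is $2I(Z_a\psi-p_a)$, which must be nonnegative. So $\psi$ is a score.

The linear program "minimize $h$ subject to $p_a\le(Z_a-P)\psi\le h$ for all $a$" is therefore feasible, and its value is at least $\bar p$. Its dual is the program for $\rho$. ∎

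## Appendix B: Common Tools

In all proofs, $\eta$ is small and fixed, and $N$ is large. The positive constants $c,C$ may depend on $\eta$, but not on $N$, the time, or the strategies. The notation $O(\eta)$ hides only the detector and $\varphi$. Let $X_t$ be the number of compromised nodes after the recoveries of step $t$.

**Lemma 2.** *(i) If $\mathbb P[X_t>(\theta-\eta)N]\le e^{-\lambda}/2$ for all attackers and all $t$, the controller is $\lambda$-safe.*

*(ii) If the controller is $\lambda$-safe, then $\mathbb P[X_t>(\theta+\eta)N]\le2e^{-\lambda}$ for all attackers and all $t$.*

*Proof.* Given $X_t=xN$, the expected number of compromised nodes before the recoveries of step $t+1$ is at most $(x+\bar p(1-x))N$. Equality holds if the attacker plays $\bar a$ on every healthy node. Since $\theta+\bar p(1-\theta)=\varphi$ and $\lambda=o(N)$, both claims follow from Hoeffding's inequality. ∎

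**Baseline alerts.** For the upper bounds, we draw independent alerts $O^\circ_{i,t}\sim P$ and use $O^\circ_{i,t}$ as the actual alert whenever the action is idle. Each non-idle action changes at most one alert.

**Beliefs.** The *view* consists of the alerts, the controller's coins, and its recoveries. In the lower bounds, an attack begins at a fixed time, and we condition on the complete history before that time. The attack selects each node's action from the view, that node's state, and independent coins.

The probability of a trajectory is then a product of one factor per node and a factor that depends only on the view. Hence, given the view, the states of the nodes are independent, and so are their next alerts. The *belief* $b$ of a node is its conditional probability of being compromised. It is updated from that node's alert alone, and a recovery sets it to $0$.

The *move* $(y,x)$, with mix $y$ and stake $x\ge0$, is *feasible* at belief $b$ if $x|y|_{\mathrm C}\le b$ and $x|y|_{\mathrm H}\le1-b$. On a compromised node it plays $a\in\mathcal A_{\mathrm C}$ with probability $xy_a/b$. On a healthy node it plays $a\in\mathcal A_{\mathrm H}$ with probability $xy_a/(1-b)$. It idles with the remaining probability. We write $y_{\mathrm H}$ for $y$ with its $\mathcal A_{\mathrm C}$-entries set to zero, so $r(y_{\mathrm H})=r(y)$.

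**Lemma 3.** *Given the view, a feasible move has alert law $P+xv(y)$. After alert $o$, the belief is*
$$b'=\frac{b+x(g_y(o)-|y|_{\mathrm C})}{1+x\,v(y)(o)/P(o)}.$$
*For fixed $y$ and small $x$, we have $b'-b=O(x)$. The mean of $b'-b$ is $xr(y)$ under the alert law of the move, and $xr(y)+O(x^2)$ under $P$.*

*Proof.* Summing over states and actions gives the alert law. It also shows that the probability of alert $o$ together with a compromised node is $(b-x|y|_{\mathrm C}+xg_y(o))P(o)$. These probabilities sum to $b+xr(y)$. Finally, the two alert laws differ by $O(x)$. ∎

A *script* is an attack on a single healthy node that lasts $n$ steps and uses only that node's state and alerts. To *launch* it means to run independent copies on all currently healthy nodes, each until its node is recovered, and otherwise to idle.

**Lemma 4.** *Suppose that a script, if uninterrupted, compromises its node with probability at least $1-\eta$. Launch it at any fixed time, after any earlier attack, against a $\lambda$-safe controller. Then, with probability at least $1-3e^{-\lambda}$, at least $(1-\theta-3\eta)N$ recoveries occur during its $n$ steps.*

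*Proof.* Generate the uninterrupted copies in advance. Except with probability $e^{-2\eta^2N}$, at least $(1-2\eta)N$ nodes are already compromised or have a successful copy. With fewer recoveries than stated, more than $(\theta+\eta)N$ nodes are compromised at the end. Apply Lemma 2(ii). ∎

## Appendix C: Proofs of Theorem 1(a) and Theorem 2

Recovering all nodes in every step is $\lambda$-safe by Lemma 2(i), so $F^\star\le1$. For the two lower bounds we use Lemma 4 with $\eta=1/12$, which gives at least $N/4$ recoveries.

*Theorem 1(a).* Take $y$ from Lemma 1(i), scaled so that $|y|=1$. The script draws its action from $y$ while the node is healthy, and idles afterwards. For a suitable constant $n$, it succeeds with probability $1-(1-r(y))^n\ge11/12$. Its alert law is $P$ in both states, so launching it leaves the law of the view as in peacetime. Hence every window of $n$ steps contains at least $N/5$ peacetime recoveries in expectation. ∎

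*Theorem 2.* The script plays $\bar a$ until it succeeds, for a constant number $n$ of steps with $(1-\bar p)^n\le1/12$. Launch it at any time, after idling until then. The expected number of recoveries in the window is at least $N/5$.

Given the controller's coins, the recoveries of node $i$ are a function of its own alerts. The probability of any sequence of these alerts is at most $(\min_oP(o))^{-n}$ times its peacetime probability. Summing over nodes shows that the peacetime frequency is at least $(\min_oP(o))^n/(5n)$. ∎

## Appendix D: Proof of Theorem 1(b)

Let $L$ be as in Alg. 1. By (A), $L\to\infty$. It suffices to prove both bounds up to factors $1+O(\eta)$.

### 1) Safety of Algorithm 1

Let $S_i$ indicate that node $i$ is compromised, and let $\Phi=\sum_iS_iD_i$ over the monitored nodes. In step $t$, let $S_i,D_i$ be the values before the step and $S_i'$ the state before recovery. Put
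$$\xi_t=\sum_iD_i\Big(\frac{S_i'}{g(O_{i,t})}-S_i-\psi(O_{i,t})\Big).$$
Given the past and the actions, the terms are independent and bounded, and their means are nonpositive by (1). Hence
$$\mathbb P[\xi_t>\sigma]\le e^{-c\sigma^2/N}\le e^{-cL^4\lambda}.$$

Capping the weights and recovering nodes can only lower $\Phi$, so $\Phi_t\le\Phi_{t-1}+Y_t+\xi_t$. A reset sets $\Phi=0$, and a step without a reset has $Y_t\le\sigma$. Therefore $\Phi_t\le2\sigma T$, except with probability $Te^{-cL^4\lambda}\le e^{-\lambda}/2$.

After the recoveries, all weights are at least $e^{-(1-\eta)L}$. The number of compromised monitored nodes is thus at most
$$2\sigma Te^{(1-\eta)L}=O(L^3e^{-\eta L})N\le\eta N.$$
At most $(\theta-2\eta)N$ nodes are ignored, so Lemma 2(i) applies.

### 2) Cost of Algorithm 1

Timeouts contribute at most $(1-\theta+2\eta+o(1))/T$ to $F_m$. We show that all other recoveries contribute $o(1/L)$.

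If $Y_t>\sigma$, then either the same sum with the baseline alerts of step $t$ exceeds $\sigma/2$, or the step contains at least $c\sigma$ non-idle actions. Such steps have frequency at most $e^{-cL^4\lambda}+Cm/\sigma=O(L^{-2})$.

A local recovery of node $i$ in step $t$ requires that the sum of $\ln g(O_{i,s})$ over the last $j$ steps exceeds $(1-\eta)L$ for some $j\le T$. With baseline alerts, this sum has mean $j\gamma\le(1-2\eta)L$, so the probability is at most $Te^{-cL}$. A non-idle action affects at most $T$ pairs $(i,t)$. Since $m/N\le e^{-L}$, local recoveries have frequency at most $Te^{-cL}+Tm/N=o(1/L)$.

Hence $F_m\le(1+O(\eta))(1-\theta)\gamma/L$.

### 3) Lower Bound

Let $\varepsilon=e^{-L}/L$, and take $y,g$ from Lemma 1(ii). We construct a script with two stages.

*Seeding.* For $n_0$ steps, play $\bar a$ with probability $\varepsilon$ if the node is healthy, and otherwise idle. Every conditional alert probability in this stage is $(1+O(\varepsilon))P(o)$.

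Choose the constant $n_0$ so that, under $P^{n_0}$, some alert $o_j$ has $G_{\bar a}(o_j)>0$ with probability at least $1-\eta/4$. On this event, the final belief is at least $c\varepsilon$. This follows by considering the trajectory whose only non-idle action is a break-in at step $j$.

*Growth.* This stage lasts $\lceil(1+\eta)L/\gamma\rceil$ steps. While $b<1-\eta/3$, make the move $(y,x)$ with $x=\min\{b,(1-b)/|y|_{\mathrm H}\}$. Afterwards, idle. By Lemma 3, the alert law is exactly $P$, and a move gives $b'=b+x(g(o)-1)$.

Consider $V=\ln b+Kb$ with $K=3\gamma|y|_{\mathrm H}/(\eta\, r(y))$. Its increments are bounded. By concavity, $\ln b$ has drift at least $(x/b)\gamma$. If $x=b$, this is $\gamma$. If $x<b$, then $x\ge\eta/(3|y|_{\mathrm H})$, so $Kb$ has drift $Kxr(y)\ge\gamma$. Both drifts are nonnegative, so $V$ has drift at least $\gamma$ until $b\ge1-\eta/3$.

If $b\ge c\varepsilon$ initially, then $V$ starts above $-L-\ln L-C$. Since $V\le K$ always, Azuma's inequality shows that $b$ reaches $1-\eta/3$ within the stage with probability $1-o(1)$.

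The script thus succeeds with probability at least $1-\eta$, and its length is $n=(1+\eta+o(1))L/\gamma$. Let $E$ be the event that its window contains fewer than $(1-\theta-3\eta)N$ recoveries. By Lemma 4, $E$ has probability at most $3e^{-\lambda}$. The same bound holds for the *decoy* script, which seeds and then idles, because both scripts give the view the same law.

*Case $m\ge\sqrt{\lambda N}$.* The attacker launches the decoy every $n$ steps. Its effort is at most $\varepsilon N\le2m/L\le m$, and $E$ has probability $o(1)$ in every window.

*Case $m<\sqrt{\lambda N}$.* Let $\mathbb P_0$ be the peacetime law of the view, and let $\mathbb P_1$ be its law when the decoy is launched once. Only the $Nn_0$ seeding alerts contribute to the likelihood ratio $d\mathbb P_0/d\mathbb P_1$. Each contributes a factor with conditional second moment $1+O(\varepsilon^2)$ under $\mathbb P_1$. Since $N\varepsilon^2\le4\lambda/L^2$, the Cauchy–Schwarz inequality gives
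$$\mathbb P_0[E]^2\le\mathbb P_1[E]\,e^{CN\varepsilon^2}\le3e^{-\lambda+o(\lambda)}.$$
So $E$ has peacetime probability $o(1)$ in every window.

In both cases, $F_m\ge(1-o(1))(1-\theta-3\eta)/n\ge(1-O(\eta))(1-\theta)\gamma/L$. ∎

## Appendix E: Proof of the Upper Bounds in Theorem 1(c)

Let $J_{i,s}$ indicate a break-in at node $i$ in step $s$. For a score $\psi$, the variable $J_{i,s}-\psi(O_{i,s})$ has nonpositive mean given the past and the actions.

### 1) Algorithm 3

Call step $t$ *bad* if, for some $j\le T$, one of two sums over all nodes and the last $j$ steps exceeds $\eta N$. The first sum has terms $J-\psi(O)$. The second has terms $\psi(O)-Z_a\psi$, where $a$ is the action played. By Azuma's inequality, a step is bad with probability at most $2Te^{-cN/T}$. For small $c_0$, this is at most $e^{-2\lambda}$.

Suppose that $t$ is not bad. If there is no reset at $t$, the epoch contains at most $(\theta-\eta)N$ break-ins. The controller is therefore safe by Lemma 2(i). If the score triggers a reset at $t$, then $\sum Z_a\psi>(\theta-3\eta)N$ over the epoch. This takes at least $(\theta-3\eta)N/\rho$ non-idle actions. Consequently,
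$$F_m\le\frac{\rho m}{(\theta-3\eta)N}+\frac{C\lambda}N.\tag{3}$$

### 2) Safety of Algorithm 2

Fix $\tau<t$ with $t-\tau\le N^2$. In this part, all sums run over all nodes and over $\tau<s\le t$, and $w$ stands for $w^t_{i,s}$. Define $Y$ and $U$ by these sums, and let $W=\sum wJ$.

*The tests bound $W$.* Let $\kappa=(\theta-4\eta)N/((1+\eta)\bar U)$, which tends to $0$. For small $|z|$, we have $e^{z-(1+\eta)z^2/2}\le1+z$. Apply this to $z=\kappa w(J-\psi)$, and note that $\sum w^2(J-\psi)^2\le U+CW$. Taking conditional expectations step by step gives
$$\mathbb E\exp\Big(\kappa(1-C\kappa)W-\kappa Y-\tfrac{1+\eta}2\kappa^2U\Big)\le1.$$
On the event $\{W>(\theta-2\eta)N,\ Y\le\eta N,\ U\le\bar U\}$, the exponent is at least
$$\kappa(\theta-4\eta)N-\tfrac{1+\eta}2\kappa^2\bar U=\frac{2(\theta-4\eta)^2IN}{3(1+\eta)^2T}\ge(1+\eta)\lambda.$$
This event therefore has probability at most $e^{-(1+\eta)\lambda}$.

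*$W$ bounds the surviving break-ins.* Let $H_i$ indicate that node $i$ has had a break-in after $\tau$ and no clock recovery since that break-in. Let $X'=\sum_iH_i$ at the end of step $t$. Put $\mu=\sqrt{\lambda/N}$, and let $W_{<s}$ be the part of $W$ before step $s$. Before step $s$, consider
$$e^{-(e^\mu-1)W_{<s}}\prod_i\big(1+(e^\mu-1)H_iw^t_{i,s}\big).$$
A break-in does not increase this quantity, because $1+z\le e^z$. The clock updates preserve its mean, because they are independent and (2) is the conditional probability of no clock recovery in steps $s,\dots,t$.

The quantity starts at $1$ and ends at $\exp(\mu X'-(e^\mu-1)W)$. Hence $X'\le(1+o(1))W+2\sqrt{\lambda N}$, except with probability $e^{-2\lambda}$.

*Conclusion.* If there is a reset at $t$, then $X_t=0$. Otherwise, let $\tau$ be the time of the last reset, or $0$. Then $Y\le\eta N$, $U\le\bar U$, and $X_t\le X'$. A union bound over the $N^2=e^{o(\lambda)}$ values of $\tau$ gives the hypothesis of Lemma 2(i).

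### 3) Cost of Algorithm 2

The weights (2) satisfy
$$w^t_{i,s}\le\bar w_{t-s}:=q^{(t-s+1-T)^+},\qquad\sum_{j\ge0}\bar w_j\le2T,\qquad\sum_{j\ge1}q^{2(j-u)^+}\le u+\frac T2-\frac14.\tag{4}$$
The stationary clock equals $0$ with probability $1/2$, and each of $1,\dots,T$ with probability $1/(2T)$. It thus causes recoveries with frequency $1/(2T)$, and its mean is $(T+1)/4$. By stationarity and (4), $\mathbb E\sum_{s\le t}(w^t_{i,s})^2\le3T/4$.

For fixed $\tau,t$, let $Y^\circ,U^\circ$ be the sums with baseline alerts. Given the clocks, Hoeffding's inequality and (4) yield $\mathbb P[Y^\circ>\eta N/2]\le e^{-cN/T}\le e^{-c\lambda}$. The sum $U^\circ$ consists of $N$ independent node terms in $[0,CT]$, each with mean at most $3T/(4I)$. It therefore exceeds $(1+\eta/2)3NT/(4I)$ with probability at most $e^{-cN}$.

Outside these events, a reset triggered by $Y$ or $U$ requires at least $cN$ non-idle actions in its epoch. Hence
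$$F_m\le\frac1{2T}+\frac1{N^2}+N^2e^{-c\lambda}+\frac{Cm}N\le(1+O(\eta))\frac{3\lambda}{4\theta^2IN}+\frac{Cm}N.\tag{5}$$
Equations (3) and (5) give all upper bounds in Thm. 1(c). ∎

## Appendix F: Proof of the Lower Bounds in Theorem 1(c)

We show that every $\lambda$-safe controller satisfies
$$F_m\ge(1-o(1))\max\Big\{\frac{3\lambda}{4\theta^2IN},\ \frac{\rho m}{\theta N}\Big\}.$$

### 1) The Peacetime Bound

Fix $\delta>0$, and let $T=\lceil(1+\delta)\,2\theta^2IN/(3\lambda)\rceil$ and $q=1-1/T$. Suppose that a $\lambda$-safe controller has peacetime frequency at most $1/(2(T+1))$. We derive a contradiction for large $N$, with $\eta$ small relative to $\delta$.

*Weights for an arbitrary controller.* A *life* of a node runs from the step after a recovery, or from step $1$, through its next recovery. Set $u_{i,s}=(T-j)^+$ if the life of node $i$ has had $j$ steps before step $s$, and define $w^t_{i,s}$ by (2). Then (4) holds.

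Consider a life that has had $n$ steps by the end of step $t$. Its weights $w^t_{i,s}$ sum to $n$ if $n\le T$. If $n>T$, they sum to
$$Tq^{n-T}+\sum_{j=1}^{n-T}q^j=T-1+q^{n-T}.\tag{6}$$
A life that ends earlier has an initial segment of such weights. So the weights of every life sum to at most $T$.

*Choosing a target time.* Define
$$A_t=\frac1{NT}\sum_i{\sum_s}'\,w^t_{i,s},\qquad B_t=\frac1{NT}\sum_i\sum_{s\le t}(w^t_{i,s})^2,\qquad R_t=\frac1N\sum_{\text{recoveries }(i,s),\ s\le t}\bar w_{t-s}.$$
The primed sum covers those $s\le t$ for which node $i$ is not recovered in steps $s,\dots,t$. By (6), it lies between $T-1-u_{i,t+1}$ and $T$.

Each recovery contributes at most $T(T+1)/2$ to $\sum_su_{i,s}$. In peacetime, the long-run average of $\mathbb Eu_{i,s}$ over nodes and steps is therefore at most $T/4$. By (4), the long-run averages of $\mathbb EA_t$, $\mathbb EB_t$, and $\mathbb ER_t$ are at least $3/4-1/T$, at most $3/4$, and at most $1$, respectively. We can thus fix $t\ge T^2$ with
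$$\mathbb E[2A_t-B_t-\eta R_t]\ge\tfrac34-2\eta.$$

The variable in brackets is at most $2$, so it is at least $3/4-3\eta$ with probability at least $\eta/2$. Since $A_t\in[0,1]$, there is a number $\alpha$ such that the event
$$E=\{2A_t-B_t-\eta R_t\ge\tfrac34-3\eta,\ \ \alpha\le A_t<\alpha+\eta\}$$
has peacetime probability at least $\eta^2/4$. On $E$,
$$B_t\le2\alpha-\tfrac34+5\eta\le\tfrac43\alpha^2+5\eta,\qquad R_t\le2/\eta.\tag{7}$$
Also, $w^t_{i,s}\ge q^{t-s+1}$ implies $B_t\ge1/2-\eta$, and hence $\alpha\ge5/8-3\eta$. Put $\kappa=(\theta+3\eta)/(\alpha T)$. Since $\theta<1/2$, we have $\kappa T\le0.9$.

*The attack.* Let $y$ attain $I$. In step $s\le t$, node $i$ receives the stake $x_{i,s}=\kappa w^t_{i,s}$. Depending on the node's belief $b$, the attacker

- makes the move $(y_{\mathrm H},x_{i,s})$ if $b<\eta^2$;
- makes the move $(y,x_{i,s})$ if $\eta^2\le b\le0.95$;
- idles if $b>0.95$.

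These moves are feasible because $\kappa\to0$. Let $\mathbb P_1$ be the law under this attack and $\mathbb P_0$ the peacetime law. The beliefs are functions of the view, and we study these functions under $\mathbb P_0$.

*Beliefs follow the stakes.* Let $\beta\le\kappa T\le0.9$ be the sum of a node's stakes so far in its current life, and let $\Delta=b-\beta$. By Lemma 3, a move changes $\Delta$ by $O(x)$, with $\mathbb P_0$-mean $O(x^2)$. It thus raises the conditional mean of $\Delta^2$ by at most $Cx^2$. If $b>0.95$, then $\Delta>0.05$ and the step lowers $\Delta^2$. A recovery sets $\Delta=0$. By (4), at all times
$$\mathbb E_0\Delta^2\le C\kappa^2T=O(1/T).\tag{8}$$
At the end of step $t$, we have $\sum_i\beta_i=\kappa NTA_t\ge(\theta+3\eta)N$ on $E$. Hence $\sum_ib_i\ge(\theta+2\eta)N$ on $E$, outside a set of $\mathbb P_0$-probability $o(1)$.

*The likelihood ratio.* Let $\Lambda=d\mathbb P_1/d\mathbb P_0$ on views through step $t$. By Lemma 3,
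$$\Lambda=\prod_{i,s}\big(1+x_{i,s}v_{i,s}(O_{i,s})/P(O_{i,s})\big),\qquad v_{i,s}\in\{v(y_{\mathrm H}),v(y),0\}.$$
By (4), $\sum x_{i,s}^2\le2NT\kappa^2=O(\lambda)$. Under $\mathbb P_0$, therefore,
$$-\ln\Lambda=\tfrac12\sum x_{i,s}^2\|v_{i,s}\|^2+M+o(\lambda),$$
where $M$ is a sum of martingale differences with variance $O(\lambda)$. So $M=o(\lambda)$ in probability. We split the remaining sum into three parts.

- Moves with mix $y$ contribute at most $\frac12I\kappa^2NTB_t$. On $E$, by (7), this is at most $(1+O(\eta))\,2\theta^2IN/(3T)\le(1+O(\eta))\lambda/(1+\delta)$.
- Moves with mix $y_{\mathrm H}$ and $|\Delta|>\eta^2$ contribute $o(\lambda)$ in expectation, by (4) and (8).
- The other moves with mix $y_{\mathrm H}$ have $\beta<2\eta^2$, so their stakes sum to at most $3\eta^2$ in each life. Each stake is at most $\kappa$, and at most $\kappa\bar w_{t-s}$ if the life ends at step $s$. Their squares thus sum to at most $3\eta^2\kappa N(1+R_t)$, which is $O(\eta)\lambda$ on $E$.

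We obtain a set of views with $\mathbb P_0$-probability at least $\eta^2/5$ on which $\Lambda\ge e^{-\lambda/(1+\delta/2)}$ and $\sum_ib_i\ge(\theta+2\eta)N$. Under $\mathbb P_1$, the states given the view are independent with means $b_i$. Hence
$$\mathbb P_1[X_t>(\theta+\eta)N]\ge\tfrac{\eta^2}{10}\,e^{-\lambda/(1+\delta/2)}>2e^{-\lambda}.$$
This contradicts Lemma 2(ii). Letting $\delta\to0$ proves the first bound.

### 2) The Effort Bound

Assume $m>0$, and let $y,z$ attain $\rho$. Note that $r(z)\le\rho$.

*Two scripts.* Both scripts begin with $n$ moves $(y_{\mathrm H},\eta/(\rho n))$. The *real* script continues with $n$ moves $(y,x)$, and the *decoy* continues with $n$ moves $(z,x)$, where $x=(\theta+3\eta)/(\rho n)$. Each script computes from the alerts both the real belief and the decoy belief. Both idle from the first step in which either move is infeasible. Since $v(y)=v(z)$, their alerts have the same law.

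By Lemma 3, each belief equals its drift plus a martingale of variance $O(1/n)$, up to the first infeasible move. The drift takes both beliefs from $0$ to $\eta$. It then takes the real belief to $\theta+4\eta$, and the decoy belief to a value in $[\eta,\theta+4\eta]$. For large $n$, all moves are feasible while both beliefs stay within $\eta/2$ of these paths.

Say that a completed script *fails* if its real belief is below $\theta+3\eta$. By Doob's inequality, the failure probability tends to $0$ as $n\to\infty$. Let $K=\lceil1/\eta\rceil$, and fix $n$ so that this probability is at most $\eta^2/K$. One copy of the decoy uses at most
$$h=(\theta+3\eta+\eta|y|_{\mathrm H})/\rho$$
non-idle actions in expectation.

*Rounds.* A *round* consists of $\lceil K/\eta\rceil$ blocks of $2n$ steps. The attacker launches a script at the start of the round. Whenever a node is recovered, it starts a new copy on that node, up to $KN$ copies in total. Given the earlier history, the view has the same law in a real round as in a decoy round.

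We claim that a real round contains at least $(K-1)N$ recoveries with probability at least $1-2\eta$. By Markov's inequality, more than $\eta N$ copies fail with probability at most $\eta$. Suppose that at most $\eta N$ copies fail and that there are fewer than $(K-1)N$ recoveries. Then the limit on copies is never reached, and some block contains fewer than $\eta N$ recoveries.

At the end of that block, every node not recovered in it has either completed a copy or been compromised since the start of the round. Thus
$$\sum_ib_i\ge(1-2\eta)(\theta+3\eta)N\ge(\theta+2\eta)N.$$
By conditional independence and Lemma 2(ii), this inequality has probability at most $4e^{-\lambda}$ at any fixed time. The number of blocks is constant, so the claim follows. It then holds for decoy rounds as well.

The attacker now starts a decoy round every $\lceil KNh/m\rceil$ steps. The rounds do not overlap, because $m=o(N)$, and the effort is at most $m$. Therefore
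$$F_m\ge\frac{(1-2\eta)(K-1)}{\lceil KNh/m\rceil}\ge(1-O(\eta))\frac{\rho m}{\theta N}.\qquad∎$$

## Appendix G: Proofs of Corollaries 1 and 2

*Corollary 1.* (i) The function $h=Q/P-1$ is nondecreasing, so $(Z_a-P)h\ge0$ for every action that only adds alerts. If $r(y)=1$, it follows that $v(y)h\ge(Q-P)h=\|Q-P\|^2$. The Cauchy–Schwarz inequality gives $\|v(y)\|\ge\|Q-P\|$. Equality holds for the mix that uses only $\bar a$. Hence $I=\|Q-P\|^2>0$, and $\gamma=0$ by Lemma 1(i).

(ii) Let $o^*$ be the largest alert. If $v(y)=0$ and $|y|_{\mathrm C}=1$, then
$$0=v(y)(o^*)\ge r(y)(\ell-1)P(o^*)-P(o^*).$$
So $r(y)\le1/(\ell-1)$, and Jensen's inequality gives $\gamma\le\ln(\ell/(\ell-1))$. For equality, put weight $1/(\bar p(\ell-1))$ on $\bar a$, and let compromised nodes emit the distribution $P-(Q-P)/(\ell-1)$. This mix has trace $0$ and constant gain $\ell/(\ell-1)$. ∎

*Corollary 2.* Let $p'=1-(1-\bar p)^n$ and $\theta'=(\varphi-p')/(1-p')$. Run the controller designed for $\theta'$. When it requests a recovery of node $i$ in step $s$, perform it in the first step $s'\ge s$ with $s'\equiv i\pmod n$. In steps $s+1,\dots,s'$, give the controller fresh samples from $P$ in place of that node's alerts. At most $\lceil N/n\rceil$ nodes are recovered per step.

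The controller now faces a virtual system in which recoveries are immediate and the attacker idles on waiting nodes. The virtual attacker's effort is no larger than the real one's, and there are no more real recoveries than requests. So the cost bounds carry over. The safety proofs give $X_t\le(\theta'-\eta)N$ in the virtual system, except with probability $e^{-\lambda}/2$.

A node that is compromised before the recoveries of step $t+n$ was either virtually compromised at the end of step $t$, or had a break-in during steps $t+1,\dots,t+n$. The latter events are dominated by independent Bernoulli($p'$) variables, and the same bound covers the first $n$ steps. The proof of Lemma 2(i), with $p'$ in place of $\bar p$, gives safety. The lower bounds of Thm. 1 remain valid, since the limit only restricts the controller. ∎
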